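# The Capacity of Lipschitz-Regularized Diagonal-Circulant Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal-circulant layers make a neural network compact. Penalizing the logarithms of the spectral norms of the layers is meant to make it robust and to help it generalize. We determine how much capacity remains when the two restrictions are combined.

Consider the 1-Lipschitz diagonal-circulant ReLU networks of width $n$ and depth $L\le n^{1-\delta}$ whose spectral norms multiply to at most $K$. For $L$ above a constant and $1\le K\le n^L$, their metric entropy at scale $\varepsilon$ is $\Theta(nL\log(KL/\varepsilon))$. For larger $K$ and fixed $\varepsilon$, it is $\Theta(nL^2\log n)$.

The lower bound comes from two constructions. The first stores $\Omega(\log 2K)$ labels per parameter and classifies them with constant margin. The second stores $\Omega(\log L)$ bits per parameter using only unitary layers. We also show that the entropy of linear networks does not depend on $K$, up to constants.

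## 1 Introduction

### 1.1 Context and Motivation

Araujo (2021) develops two uses of structured matrices. The first is the diagonal-circulant neural network (DCNN), which has $3n$ parameters per layer. The second is a regularizer, applied there to convolutions, which penalizes an upper bound on $\sum_i\log\|W_i\|_2$ (Section 5.5). It is motivated by norm-based generalization bounds (Section 2.2.4). The product of the norms serves as a loose but computable substitute for the Lipschitz constant of the network.

This leaves two questions.

1. *How far can a bound on the product of the norms reduce the capacity of a network that is already compact?*
2. *Would a bound on the true Lipschitz constant have the same effect?*

### 1.2 Problem Statement and Contributions

Let $\mathcal X$ be the unit ball of $\mathbb C^n$, and let $\rho$ apply the ReLU to real and imaginary parts. We use the complex DCNNs of Araujo (2021, Definition 4.3), with no activation after the last layer:
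$$N=\psi_L\circ\rho\circ\cdots\circ\rho\circ\psi_1,\qquad \psi_i(x)=D_iC_ix+b_i .$$
Here $D_i$ is diagonal, $C_i$ is circulant, and $b_i$ is arbitrary. For $1\le K\le\infty$ we consider two classes, both subject to $\prod_i\|D_iC_i\|_2\le K$:

- $\mathcal N_K$ consists of the DCNNs that vanish at $0$ and are 1-Lipschitz on $\mathcal X$.
- $\mathcal L_K$ consists of the matrices $D_LC_L\cdots D_1C_1$ of spectral norm at most 1.

For a probability measure $\mu$ on $\mathcal X$, put $\|N\|_\mu^2=\mathbb E_\mu\|N(x)\|^2$. A set is *$\varepsilon$-separated* if its pairwise distances exceed $\varepsilon$. The *metric entropy* $H(\mathcal F,\varepsilon)$ is the supremum over $\mu$ of the logarithm of the largest size of an $\varepsilon$-separated subset of $\mathcal F$.

**Theorem 1.1 (Metric entropy of DCNNs).** *For every $\delta\in(0,1)$ there are $L_0$ and $\varepsilon_0>0$ such that the following holds, with constants depending only on $\delta$. Let $n$ be a power of two, $L_0\le L\le n^{1-\delta}$ and $0<\varepsilon\le\varepsilon_0$.*

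*(a) If $1\le K\le n^L$, then $H(\mathcal N_K,\varepsilon)=\Theta(nL\log(KL/\varepsilon))$.*

*(b) If $n^L\le K\le\infty$ and $\varepsilon\ge1/n$, then $H(\mathcal N_K,\varepsilon)=\Theta(nL^2\log n)$.*

*(c) For all $1\le K\le\infty$, $H(\mathcal L_K,\varepsilon)=\Theta(nL\log(L/\varepsilon))$.*

Part (a) answers the first question. At a fixed scale, the number of bits per parameter is of the order of the regularizer's value $\log K$ plus $\log L$. The answer to the second question is yes for linear networks and no for ReLU networks: every function in $\mathcal N_K$ is 1-Lipschitz, and yet the entropy grows with $K$.

The dependence on $K$ already appears in binary classification.

**Theorem 1.2 (Memorization with constant margin).** *There are absolute constants $c,\gamma_0,L_0>0$ with the following property. Let $n$ be a power of two, $L_0\le L\le e^{cn}$ and $K\ge1$. There are at least*
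$$c\,nL\min\{\log 2K,\ L\log n\}$$
*points $x_k\in\mathcal X$ such that, for all labels $y_k\in\{0,1\}$, some $N\in\mathcal N_K$ satisfies $N(x_k)=\gamma_0e_{y_k}$ for every $k$.*

All our lower bounds hold under the stronger constraint $\prod_i\|D_i\|_2\|C_i\|_2\le K$.

**Outline.** Section 2 reviews earlier work and Section 3 proves the upper bounds. Section 4 provides the operations used by the constructions of Sections 5 and 6. Section 7 completes the proof of Theorem 1.1 and derives bounds on the generalization gap.

## 2 Related Work

**Norm-based bounds.** The bound of Bartlett et al. (2017) is linear in $K$. For unitary layers and $m$ samples it is of order $nL^{3/2}/\sqrt m$, up to logarithms. Their lower bound involves neither width nor depth. Golowich et al. (2018) and Vardi et al. (2022) show that a dependence on the width is necessary under spectral constraints, but their lower bounds do not grow with the depth.

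**Parameter-counting bounds.** Long and Sedghi (2020) bound the generalization gap of convolutional networks through their number of parameters. Thomas et al. (2018) prove a VC bound $O(WL\log W)$ for structured networks with $W$ parameters. For general architectures, Bartlett et al. (2019) nearly match this order by bit extraction, with no constraint on norms or Lipschitz constants.

Ou and Bölcskei (2024) obtain tight covering numbers for dense networks with entrywise bounded weights. Sonoda et al. (2025) show that a layerwise covering bound is attained by expanding layers. For unitary layers there is no expansion to exploit. In the analogous setting of quantum circuits, a logarithm of the circuit size separates the covering bounds of Zhao et al. (2023).

**Discussion.** We know of no earlier bounds that match in width, depth and product of norms, for DCNNs or for dense networks. Our proofs use the following known ideas.

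- Section 3 uses the tensor-power rank argument of Welch (1974) and Alon (2009), the layer-by-layer covering of Bartlett et al. (2017), and the sign counting of Bartlett et al. (2019).
- Section 4 obtains two-coordinate operations from diagonal and circulant factors, in the spirit of López-Pastor et al. (2021).
- Section 5 uses bit extraction (Bartlett et al., 1998, 2019). Its new ingredient is a lookup table whose product of norms does not depend on its size.
- Section 6 uses a variant of the quantum Margulis expander (Gross and Eisert, 2008), analyzed by the classical argument for relative property (T) (see Shalom, 1999). The recursion resembles derandomized squaring (Rozenman and Vadhan, 2005).

## 3 Upper Bounds on the Metric Entropy

Throughout this section, $0<\varepsilon\le1$.

### 3.1 Products of Structured Matrices

A bounded product can have very large factors, so we cannot simply discretize the parameters. We count dimensions instead.

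**Lemma 3.1.** *Let $E_1,\dots,E_k$ be linear spaces of $n\times n$ matrices, each of dimension at most $n$. The set of contractions of the form $A_k\cdots A_1$ with $A_i\in E_i$ has metric entropy $O(nk\log(2k/\varepsilon))$.*

*Proof.* Fix $\mu$ and an $\varepsilon$-separated set of $P$ such contractions. We regard them as vectors of norm at most 1 in the Hilbert space defined by $\|\cdot\|_\mu$. Let $v_A=(1,A)/\sqrt{1+\|A\|_\mu^2}$. Lagrange's identity gives
$$1-|\langle v_A,v_{A'}\rangle|^2\ge\|A-A'\|_\mu^2/4 .$$

The vector $(1,A)^{\otimes T}$ is a polynomial of degree at most $T$ in the coordinates of each $A_i$. Hence the vectors $v_A^{\otimes T}$ span a space of dimension at most $d=\binom{n+T}{n}^k$. Their Gram matrix $G$ has trace $P$ and rank at most $d$, so
$$P^2\le d\,\|G\|_F^2\le d\,\big(P+P^2e^{-T\varepsilon^2/4}\big).$$

Take $y=\lceil12k/\varepsilon^2\rceil$ and $T=ny^2$. Then
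$$\log 2d\le 1+nk\log\big(e(1+y^2)\big)\le3nky\le T\varepsilon^2/4 .$$
It follows that $P\le2d$, and the first inequality in the last display gives the claim. ∎

### 3.2 From Matrices to Neural Networks

For $c\in\mathbb C^n$, let $\rho_c(z)=\rho(z+c)-\rho(c)$. This map is 1-Lipschitz and fixes $0$.

**Lemma 3.2.** *For every probability measure $\mu$ on $\mathcal X$, the family $\{\rho_c\}$ contains an $\eta$-net for $\|\cdot\|_\mu$ of size at most $\lceil\eta^{-2}\rceil^{2n}$.*

*Proof.* Consider one real coordinate $t$, and let $\varphi_c(t)=(t+c)_+-c_+$. The quantity $t\varphi_c(t)$ is nondecreasing in $c$ and lies in $[0,t^2]$. Hence, with $f(c)=\mathbb E\,t\varphi_c(t)$,
$$\mathbb E\,(\varphi_c(t)-\varphi_{c'}(t))^2\le|f(c)-f(c')| .$$
Cut $[0,\mathbb E t^2]$ into $\lceil\eta^{-2}\rceil$ equal intervals, and choose one $c$ for each interval that $f$ reaches. The squared error in this coordinate is at most $\eta^2\mathbb Et^2$. Over the $2n$ coordinates these errors sum to at most $\eta^2$. ∎

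**Theorem 3.3.** *For all $n$, $L$ and $K\ge1$,*
$$H(\mathcal N_K,\varepsilon)=O\big(nL\min\{\log(2KL/\varepsilon),\ L\log(2nL/\varepsilon)\}\big).$$

*Proof.* **First bound.** Rescale the layers using the homogeneity of $\rho$, and subtract from each hidden layer its value at $x=0$. This gives
$$N=KW_Lh_{L-1},\qquad h_i=\rho_{c_i}(W_ih_{i-1}),\qquad h_0(x)=x,$$
where every $W_i$ is a contraction of the form $DC$.

We build approximations $\hat h_i:\mathcal X\to\mathcal X$, starting from $\hat h_0=h_0$. Given $\hat h_{i-1}$, Lemma 3.1 with $k=2$ provides an $\eta$-net of the contractions $DC$ for the law of $\hat h_{i-1}$. Replace $W_i$ by a nearest element $\hat W_i$ of this net. Then replace $c_i$ using Lemma 3.2 for the law of $\hat W_i\hat h_{i-1}$.

Each layer involves $e^{O(n\log(2/\eta))}$ choices, and
$$\|h_i-\hat h_i\|_\mu\le\|h_{i-1}-\hat h_{i-1}\|_\mu+2\eta .$$
We treat $W_L$ in the same way. With $\eta=\varepsilon/(4KL)$ we obtain a cover of radius $\varepsilon/2$ of the required size.

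**Second bound.** We use Warren's theorem in the following form: $s$ real polynomials of degree at most $d$ in $k$ variables take at most $(8eds)^k$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995).

Take $P\ge3$ networks that are $\varepsilon$-separated. Their outputs have norm at most 1, so any two differ by more than $\varepsilon/2$ on a set of measure at least $\varepsilon^2/8$. By a union bound, some $m=\lceil16\varepsilon^{-2}\log P\rceil$ points meet all these sets. At these points, compare every real output coordinate with a grid of step $\varepsilon/(3\sqrt n)$ in $[-1,1]$. The comparisons distinguish the $P$ networks.

Once the signs of the earlier pre-activations at the $m$ points are fixed, the next layer is a polynomial of degree at most $2L$ in the $6nL$ real parameters. We apply Warren's theorem to each hidden layer and then to the comparisons. This gives
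$$\log P=O\big(nL^2\log(2nLm/\varepsilon)\big)=O\big(nL^2(\log(2nL/\varepsilon)+\log\log P)\big),$$
which implies the second bound. ∎

## 4 Programming with Diagonal and Circulant Matrices

From now on, $n$ is a large power of two. We cut the first $n/2$ coordinates into intervals of equal length $p$, called *tracks*. The number of tracks is a sufficiently large absolute power of two, so $p=\Theta(n)$. A *gate* is one of the following matrices, extended by the identity where necessary:

- a diagonal matrix;
- a *pair gate*, made of arbitrary $2\times2$ blocks on disjoint pairs $(i,i+a)$ among the first $n/2$ coordinates, with a common offset $a$;
- a $p\times p$ circulant matrix acting on one track.

**Lemma 4.1.** *Every gate $G$ is a product of $O(1)$ diagonal and circulant matrices whose norms multiply to at most $\max(1,\|G\|_2)$. If $G$ is unitary, so are the factors.*

*Proof.* Let $S$ be the cyclic shift and $h=n/2$.

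*Blocks on the pairs $(i,i+h)$.* The unitary circulant $(I+\mathbf iS^h)/\sqrt2$ acts on each such pair by the same block $R$. As $\phi$ varies, the corner entry of $R\,\mathrm{diag}(1,e^{\mathbf i\phi})R$ takes every modulus in $[0,1]$. This modulus determines a $2\times2$ unitary up to diagonal unitaries on both sides. We thus obtain arbitrary unitary blocks. The singular value decomposition gives general blocks with one non-unitary diagonal factor.

*Circulants on a track.* Let $U$ act on each pair $(i,i+h)$ by the normalized Hadamard matrix. It maps the first half of the coordinates onto the $h$-periodic vectors. If $C$ is a circulant of size $h$, then $U(C\oplus I)U$ commutes with $S$ and is therefore circulant. This yields $C\oplus I$. A bounded number of such halvings yields any circulant on the first track.

*Pair gates.* Swap $i$ with $i+h$ for the lower member $i$ of each pair. Shift the second half cyclically by $a$, which is possible by the previous step after exchanging the halves. Apply the blocks on $(i+a,i+a+h)$, then undo the shift and the swaps. Pair gates can exchange tracks, so circulants are available on every track.

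In each case at most one factor is not unitary, and its norm is at most $\max(1,\|G\|_2)$. ∎

A *program* is a sequence of instructions of three kinds: gates, additions of constant vectors, and rectifications. A rectification applies to each real coordinate a chosen one of the maps $t\mapsto t$, $t\mapsto t_+$ and $t\mapsto0$. The *cost* of a program is the product of $\max(1,\|G\|_2)$ over its gates.

**Lemma 4.2.** *On $\mathcal X$, a program with $\ell$ instructions equals a DCNN of depth $O(\ell)$, or of any larger depth, for which $\prod_i\|D_i\|_2\|C_i\|_2$ is at most the cost.*

*Proof.* Use Lemma 4.1 for the gates. All intermediate values are bounded on $\mathcal X$. A large bias, removed by the next layer, therefore makes the ReLU act as the identity on a chosen real coordinate, as in Araujo (2021, Lemma 4.1). A very negative bias sets the coordinate to zero. Identity layers increase the depth. ∎

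We will use the circulant $C_\star$ with entries $p^{-1/2}e^{-\pi\mathbf i(j-k)^2/p}$. Multiplying it on both sides by $\mathrm{diag}(e^{\pi\mathbf ij^2/p})$ gives the unitary Fourier matrix (Bluestein's identity). Hence $C_\star$ is unitary, and the Fourier transform of a track takes three unitary gates.

## 5 Lower Bound in Terms of the Product of Norms

### 5.1 A Lookup Table of Constant Cost

Copying a value out of each of $\ell$ layers would increase the cost at every layer. We instead record the value in the length of the input vector, using only projections onto convex sets.

Let $\ell\le e^{cn}$, with $c$ small. Choose diagonal sign matrices $\Lambda_1,\dots,\Lambda_\ell$, and call the $p\ell$ vectors $\Lambda_iC_\star e_j$ *addresses*. They form $\ell$ orthonormal bases of $\mathbb C^p$. By Hoeffding's inequality and a union bound over random signs, we may assume that $|\langle w,w'\rangle|\le0.1$ for distinct addresses. The *cell* of an address $w$ is
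$$\Omega_w=\{u:\ \|u\|^2\le0.51,\ \mathrm{Re}\langle w,u\rangle\ge0.7\}.$$
It contains $w/\sqrt2$. Put $\gamma_1=1/\sqrt2-0.7>0$.

**Lemma 5.1 (Lookup).** *The following real functions have programs with $O(\ell)$ instructions and cost $O(1)$.*

*(i) For any table $\beta$ from the addresses to $[0,1]$, a function equal to $\beta(w)$ on each cell $\Omega_w$.*

*(ii) An $O(1)$-Lipschitz function $g\ge0$ that equals $\mathrm{Re}\langle w,u\rangle-0.7$ on each $\Omega_w$, and that vanishes unless $\mathrm{Re}\langle w,u\rangle>0.7$ for some address $w$.*

*Proof.* The sum $\sum_k(|\mathrm{Re}\,w_k|+|\mathrm{Im}\,w_k|)$ has the same value $\kappa\ge\sqrt p$ for all addresses. Define
$$\nu(u)=\kappa^{-1}\sum_k\big(|\mathrm{Re}\,u_k|+|\mathrm{Im}\,u_k|\big).$$
Then $\nu$ is $\sqrt2$-Lipschitz and $\nu(tw)=t$ for $t\ge0$. To compute it, form the vector of summands, apply the Fourier transform, keep coordinate $0$, and multiply by $\sqrt p/\kappa$. This takes $O(1)$ instructions and has cost $O(1)$.

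Define $P_\beta$ by visiting the $\ell$ bases in turn. In each basis, replace the real part $a$ of the coordinate along $w$ by $\min(a,\,0.7-\beta(w)/10)$. The changes of basis are unitary, so $P_\beta$ has $O(\ell)$ instructions and cost 1.

Let $u\in\Omega_w$ and write $u=\alpha w+u'$ with $\alpha=\mathrm{Re}\langle w,u\rangle$. Then $\alpha<0.72$ and $\|u'\|^2\le0.02$. For $0\le\alpha'\le\alpha$, the inner product of $\alpha'w+u'$ with any other address has modulus below $0.22$. All thresholds are at least $0.6$, so only the one at $w$ acts, and
$$P_\beta u=\big(0.7-\beta(w)/10\big)\,w+u' .$$
Let $P_0$ correspond to the zero table. For (i), take $10\,\nu(P_0u-P_\beta u)$, in which $u'$ cancels. For (ii), take $g(u)=\nu(u-P_0u)$. ∎

### 5.2 Proof of Theorem 1.2

Let $R,\sigma\ge1$ be integers with $R\le\ell$ and $4^\sigma\le p$, and put $B=2^{\sigma+1}$. The program reads two tracks $u,v$ and erases all other coordinates.

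**The points.** Assign to every address $w'$ a position $(a,t)\in\{1,\dots,R\}\times\{0,\dots,\sigma-1\}$, so that each position occurs. Our points are $(w,w')/\sqrt2$, where $w$ is any address and $w'$ ranges over one address per position. There are $p\ell R\sigma$ of them.

Given the labels, let $d_a(w)<2^\sigma$ be the integer whose $t$-th bit is the label attached to $w$ and $(a,t)$. Set
$$z(w)=\sum_{a=1}^Rd_a(w)B^{1-a}.$$

**Reading a label.** Suppose $(u,v)\in\Omega_w\times\Omega_{w'}$. Three lookups, rescaled at cost $BR\sigma$, give $z=z(w)$ and the position $(a,t)$ of $w'$. Starting from $d^*=0$, perform for $a'=1,\dots,R$:
$$d\leftarrow2\sum_{k=1}^{2^\sigma-1}\big[(z-k+\tfrac12)_+-(z-k)_+\big],\qquad d^*\leftarrow d^*+(d-B|a-a'|)_+,\qquad z\leftarrow B(z-d).$$
The fractional part of $z$ never exceeds $(2^\sigma-1)/(B-1)<1/2$. Hence round $a'$ finds $d=d_{a'}(w)$, and at the end $d^*=d_a(w)$.

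The $t$-th bit of $d^*$ is a function of the integer $d^*+2^\sigma t$. We interpolate it linearly with at most $4^\sigma$ ReLUs and call the result $\chi(u,v)$. Thus $\chi$ is continuous, and on $\Omega_w\times\Omega_{w'}$ it equals the corresponding label.

A sum of $s\le p$ shifted ReLUs of one scalar, with bounded coefficients, takes $O(1)$ instructions and has cost $O(s^2)$. Indeed, a circulant with $s$ consecutive ones per column copies the scalar, and its transpose adds the results. So $\chi$ has a program with $O(\ell)$ instructions and cost $2^{O(R\sigma)}$.

**Making the function Lipschitz.** The function $\chi$ may be steep between the cells, so we suppress it there. Let
$$G=\min(g(u),g(v)),\qquad f=\min(G,\chi_+).$$
If $G>0$ at a point of $\mathcal X$, then $\|u\|,\|v\|>0.7$, which forces $\|u\|^2,\|v\|^2\le0.51$. The point then lies in a product of cells, where $\chi\in\{0,1\}$ and $G\le1$. So at every point of $\mathcal X$, the continuous function $f$ equals $0$ or $G$.

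It follows that $f$ has Lipschitz constant at most that of $G$ on $\mathcal X$. To see this, it suffices to consider a segment from a point where $f>0$ to a point where $f=0$. At the first zero of $f$ on the segment, $G$ also vanishes by continuity.

The program outputs $(G-f,f,0,\dots,0)$. This map vanishes at $0$, is $O(1)$-Lipschitz, and equals $\gamma_1e_{y_k}$ at $x_k$.

**Choice of parameters.** The cost is at most $2^{c_1R\sigma}$ for an absolute constant $c_1$. Apply Lemma 4.2 and multiply the last layer by a small absolute constant. We obtain a 1-Lipschitz DCNN whose norms multiply to at most $2^{c_1(R\sigma-1)}$, with an absolute margin $\gamma_0$.

Take $\ell=\Theta(L)$ small enough for the depth to be at most $L$. With $r=1+(\log_2K)/c_1$, choose
$$\sigma=\big\lfloor\min(r,\tfrac12\log_2p)\big\rfloor,\qquad R=\min(\ell,\lfloor r/\sigma\rfloor).$$
Then the network belongs to $\mathcal N_K$ and $R\sigma=\Omega(\min\{\log2K,L\log n\})$. ∎

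## 6 Lower Bound in Terms of the Depth

We now show that depth alone increases the number of bits per parameter.

**Theorem 6.1.** *Under the assumptions of Theorem 1.1, $H(\mathcal L_1,\varepsilon)=\Omega(nL\log(L/\varepsilon))$. Unitary factors suffice.*

The idea is to multiply two circuits through a fixed matrix that makes their perturbations nearly orthogonal. Each doubling of the depth then magnifies small changes of the parameters by a constant factor.

Let $\tau$ be the normalized trace and $\|A\|_\tau^2=\tau(A^*A)$. A *step* is a unitary matrix made of $1\times1$ blocks and of $2\times2$ blocks on pairs $(i,i+a)$ with a common offset $a$. A family of unitaries has *length* $\ell$ if all its members are products of $\ell$ steps with the same sequence of offsets. Direct sums of members and of identity matrices then also have length $\ell$.

For $b$ a power of two, the $b\times b$ Fourier matrix $F$ has length $O(\log b)$. Each butterfly stage of the FFT is a step, and so is each exchange of two bits in the bit reversal.

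### 6.1 A Short Mixing Matrix

**Lemma 6.2.** *There is an absolute constant $r$ with the following property. Let $\Gamma=\mathbb F_2^{4r}$ and let $b\ge2$ be a power of two. There are $V_i\in U(b)$, $i\in\Gamma$, such that $\bigoplus_iV_i$ has length $O(\log b)$ and the maps*
$$T_s(A)=\mathbb E_i\,(-1)^{i\cdot s}V_iAV_i^*\qquad(s\in\Gamma)$$
*satisfy $\|T_s(A)\|_\tau\le\|A\|_\tau/7$ for every traceless $A$.*

*Proof.* Let $\omega=e^{2\pi\mathbf i/b}$. Let $X$ be the cyclic shift, $Z=\mathrm{diag}(\omega^x)$, $P=\mathrm{diag}(\omega^{2x^2})$ and $Q=FPF^*$. All four have length $O(\log b)$, since $X=F^*ZF$.

The matrices $X^uZ^v$ form an orthonormal basis. Conjugation by $Z$ or $X$ multiplies $X^uZ^v$ by $\omega^u$ or $\omega^{-v}$. Up to phases, conjugation by $P$ or $Q$ moves the index $(u,v)$ to $(u,v+4u)$ or $(u-4v,v)$, modulo $b$.

Let $A$ be traceless of norm 1, and suppose that each of the four conjugations moves it by at most $\zeta$. The squared moduli of its coefficients form a probability measure $\pi$ on the nonzero indices. The conjugations by $X$ and $Z$ show that the box $|u|,|v|<b/10$ has mass at least $1-6\zeta^2$. Each shear, and each inverse shear, changes the mass of a set by at most $2\zeta$.

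Let $E$ be the set of nonzero indices in the box with $|v|\le|u|$. Its two images $(u,v\pm4u)$ do not wrap around. They are disjoint from $E$, and from each other because the products of their coordinates have opposite signs. Hence $3\pi(E)\le1+4\zeta$. The other shear gives the same bound for the part of the box where $|u|<|v|$. Therefore
$$1-6\zeta^2\le\tfrac23(1+4\zeta),$$
which forces $\zeta>1/10$.

Index by $\mathbb F_2^4$ a list $(g_i)$ consisting of $X,Z,P,Q$ and twelve identities. By the above, $A\mapsto\mathbb E_i\,g_iAg_i^*$ has norm at most an absolute constant $\lambda<1$ on traceless matrices. If the average is twisted by a nontrivial character, at least four identities receive each sign, so the norm is at most $1/2$.

Set $V_{(i_1,\dots,i_r)}=g_{i_1}\cdots g_{i_r}$. Each $T_s$ is a composition of $r$ such averages, so a constant $r$ suffices. Finally, $\bigoplus_iV_i$ is a product of $4r$ direct sums, each involving only one of $X,Z,P,Q$ and the identity. ∎

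Put $q=|\Gamma|^2$, an absolute constant.

**Lemma 6.3.** *There is $\Phi\in U(qb)$ of length $O(\log b)$ such that, for all block-diagonal $A,B$ with $q$ blocks of size $b$,*
$$|\tau(\Phi^*A\Phi B)-\tau(A)\tau(B)|\le\tfrac17\,\|A-\tau(A)I\|_\tau\,\|B-\tau(B)I\|_\tau .$$

*Proof.* Index the blocks by $\Gamma^2$. Let $\mathcal H$ be the normalized Walsh–Hadamard transform on the block index, and define
$$\Psi=\bigoplus_{(i,j)\in\Gamma^2}(-1)^{i\cdot j}V_i,\qquad\Phi=\mathcal H\Psi\mathcal H .$$
We may assume that $A$ and $B$ are traceless. The block $(x,y)$ of $\mathcal HA\mathcal H$ is $\hat A_{x+y}$, where $\hat A_\xi=\mathbb E_x(-1)^{x\cdot\xi}A_x$. Thus
$$\tau(\Phi^*A\Phi B)=\sum_\xi\mathbb E_x\,\tau\big(\Psi_x^*\hat A_\xi\Psi_{x+\xi}\hat B_\xi\big).$$

For $x=(i,j)$ and $\xi=(s',s)$, the summand depends on $j$ only through $(-1)^{s'\cdot j}$. Only the terms with $s'=0$ survive, and their sum is
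$$\sum_s\tau\big(\hat A_{(0,s)}\,T_s(\hat B_{(0,s)})\big).$$
The matrix $\hat B_0$ is traceless, and $T_s(I)=0$ for $s\ne0$. So Lemma 6.2 gives a factor $1/7$ in every term. The Cauchy–Schwarz inequality and Parseval's identity finish the proof. ∎

### 6.2 A Large Separated Family

Write $\Delta(U,U')=1-|\tau(U^*U')|$.

**Lemma 6.4.** *Let $J\ge16$, $0<\theta\le1$ and $b=2q^J$. There is a family $\mathcal U\subset U(b)$ of length $O(2^J)$ such that $\Delta(U,U')>\theta^2/10$ for distinct members, and*
$$\log|\mathcal U|\ge2^Jb\,\big(J+\log(1/\theta)\big)/40 .$$

*Proof.* We define random unitaries of size $2q^j$ recursively. At level $0$, take $\mathrm{diag}(1,e^{\mathbf i\phi})$ with $\phi$ uniform. At level $j+1$, take $A\Phi B$, where $A$ and $B$ are direct sums of $q$ matrices of level $j$, all independent. Level $j$ uses $k_j=(2q)^j$ angles. Its length satisfies $\ell_{j+1}\le2\ell_j+O(j+1)$, so $\ell_J=O(2^J)$.

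**One doubling.** Let $U=A\Phi B$ and $U'=A'\Phi B'$. Then $\tau(U^*U')=\tau(\Phi^*(A^*A')\Phi(B'B^*))$. With $x=|\tau(A^*A')|$ and $y=|\tau(B^*B')|$, Lemma 6.3 gives
$$|\tau(U^*U')|\le xy+\tfrac17\sqrt{(1-x^2)(1-y^2)}\le xy+\tfrac17(1-xy).$$
Let $\bar\Delta$ be the average of $\Delta$ over the $2q$ pairs of corresponding blocks. Then $(x+y)/2\le1-\bar\Delta$, and therefore
$$\Delta(U,U')\ge\tfrac67\big(2\bar\Delta-\bar\Delta^2\big)\ge\min\big(\tfrac32\bar\Delta,\tfrac38\big).\tag{1}$$

**Probability of a close pair.** Let $\Delta_j=\min(\Delta(U,U'),3/8)$ for independent $U,U'$ of level $j$. Put
$$s_j=J\theta^{-2}(3/2)^{J-j},\qquad z_j=\mathbb E\,e^{-s_jk_j\Delta_j},\qquad a=J/5+\log(1/\theta).$$
We claim that $z_j\le\frac12e^{-ak_j}$ for $j\le J$.

At level $0$ we have $\Delta=1-\cos(\phi/2)$ with $\phi$ uniform on $[-\pi,\pi]$. Hence $\Delta_0\ge\frac38(\phi/\pi)^2$, and $z_0\le2/\sqrt{s_0}\le\frac12e^{-a}$. For the induction, (1) and independence give
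$$z_{j+1}\le z_j^{2q}+\exp\big(-\tfrac38J\theta^{-2}k_{j+1}\big).$$
Each term is at most $\frac14e^{-ak_{j+1}}$, because $\frac38J\theta^{-2}\ge a+\log4$. This proves the claim.

By Markov's inequality,
$$\mathbb P\big(\Delta_J\le\theta^2/10\big)\le\tfrac12e^{-\beta},\qquad\beta=\big(J/10+\log(1/\theta)\big)k_J .$$
So $\lceil e^{\beta/2}\rceil$ independent samples contain no close pair with positive probability. Since $k_J=2^{J-1}b$, they form the required family. ∎

### 6.3 Proof of Theorem 6.1

It remains to combine many members of $\mathcal U$ without leaving the unitary group. We do this with small rotations.

Let $\theta=20\sqrt\varepsilon\le1$, and let $J$ be maximal with $b=2q^J\le L^\delta$. Then $J=\Theta(\log L)$, and $J\ge16$ if $L_0$ is large. Put $t=\lfloor L/(c_22^J)\rfloor$ for a large absolute constant $c_2$. We have $1\le t\le p/b$, because $L_0\le L\le n^{1-\delta}$.

Consider arrays $(U_{s,i})$ over the alphabet $\mathcal U$, with $1\le s\le t$ and $1\le i\le p/b$. They have $T=tp/b$ entries. Greedy selection gives at least
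$$|\mathcal U|^T/\big(2^T|\mathcal U|^{T/2}\big)\ge|\mathcal U|^{T/4}$$
arrays that pairwise differ in at least $T/2$ entries. The logarithm of this number is $\Omega(nL\log(L/\varepsilon))$.

Let $S$ be the cyclic shift of a track. Put $\eta=\theta/28$ and define $\alpha\in(0,\pi/2)$ by $\sqrt t\sin\alpha=\eta$. Given an array and signs $\xi_s$, define the following matrices on two tracks:
$$Y_s=S^{sb}\bigoplus_iU_{s,i},\qquad R_s=\begin{pmatrix}0&-Y_s^*\\Y_s&0\end{pmatrix},\qquad M=\prod_{s=1}^t\big(\cos\alpha\,I+\xi_s\sin\alpha\,R_s\big).$$
Each factor is a rotation between the two tracks, conjugated by $I\oplus Y_s$, so it takes $O(2^J)$ unitary gates. By Lemma 4.1 and the choice of $c_2$, the matrix $M\oplus I$ belongs to $\mathcal L_1$.

Expand the product as
$$M=\cos^t\!\alpha\;I+\cos^{t-1}\!\alpha\,\sin\alpha\sum_s\xi_sR_s+E .$$
For random signs, distinct monomials in the $\xi_s$ are orthogonal. Hence
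$$\mathbb E\|E\|_\tau^2=\mathbb P\big(\mathrm{Bin}(t,\sin^2\alpha)\ge2\big)\le\eta^4 .$$
For each array, fix signs with $\|E\|_\tau\le\eta^2$.

The matrices $R_s$ have disjoint supports for different $s$. Moreover, $\|U\pm U'\|_\tau^2\ge\theta^2/5$ for distinct $U,U'\in\mathcal U$. For two selected arrays, the sums $\sum_s\xi_sR_s$ are therefore at distance at least $\theta\sqrt{t/10}$. Since $\cos^{t-1}\alpha\ge1/2$,
$$\|M-M'\|_\tau\ge\eta\theta/7-2\eta^2=\theta^2/392>\varepsilon .$$
This is the distance $\|\cdot\|_\mu$ for $\mu$ uniform on the $2p$ standard basis vectors of the two tracks. ∎

## 7 From Entropy to Generalization

**Proof of Theorem 1.1.** The upper bounds follow from Theorem 3.3 and from Lemma 3.1 with $k=2L$. Theorem 6.1 gives the lower bound in (c). By the bias argument of Lemma 4.2, $\mathcal L_1\subset\mathcal N_K$ as functions on $\mathcal X$, so the same lower bound holds for $\mathcal N_K$.

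Now let $\mu$ be uniform on the $d$ points of Theorem 1.2. There are $e^{\Omega(d)}$ labelings that pairwise differ on a quarter of the points. The corresponding networks are $\gamma_0/2$-separated. Taking the larger of the two lower bounds gives (a) and (b). ∎

We next turn to the margin risk used by Araujo (2021, Section 2.2.4). The margin of $N$ on $(x,y)$ is $\mathrm{Re}\,N(x)_y-\max_{j\ne y}\mathrm{Re}\,N(x)_j$. The ramp loss equals 1 for negative margins, equals 0 for margins above $\gamma$, and is linear in between. Let $R_{\gamma,\mathcal D}$ be its mean under $\mathcal D$, and $R_{\gamma,\mathcal S}$ its mean over a sample $\mathcal S$. Define
$$\mathrm{Gap}(m)=\sup_{\mathcal D}\ \mathbb E_{\mathcal S\sim\mathcal D^m}\sup_{N\in\mathcal N_K}\big(R_{\gamma,\mathcal D}(N)-R_{\gamma,\mathcal S}(N)\big).$$

**Corollary 7.1.** *Fix $0<\gamma\le\gamma_0$. Let $n$ be a power of two, $L_0\le L\le n$ and $K\ge1$. Up to constants depending only on $\gamma$,*
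$$\min\Big\{1,\sqrt{\tfrac{nL\min\{\log2K,\,L\log n\}}m}\Big\}\ \lesssim\ \mathrm{Gap}(m)\ \lesssim\ \min\Big\{1,\sqrt{\tfrac{nL\min\{\log KL,\,L\log n\}}m}\Big\}.$$
*The two sides have the same order whenever $K$ is at least a fixed positive power of $L$.*

*Proof.* The loss is $(2/\gamma)$-Lipschitz in the output. Symmetrization and Dudley's entropy integral give
$$\mathrm{Gap}(m)\lesssim m^{-1/2}\int_0^1\sqrt{H(\mathcal N_K,\gamma u/2)}\,du ,$$
and Theorem 3.3 yields the upper bound.

For the lower bound, let $\mathcal D$ be uniform on the $d$ points of Theorem 1.2, with any fixed labels in $\{0,1\}$. Every $\{0,1\}$-valued function on these points is the loss of some network. The inner supremum is thus the total variation distance between $\mathcal D$ and its empirical measure. This distance is at least $1/2$ when $m\le d/2$. Otherwise each count has mean absolute deviation $\Omega(\sqrt{m/d})$, so the expected distance is $\Omega(\sqrt{d/m})$. ∎

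The term $\log L$ also has a statistical meaning when $K=1$. Suppose that $N(x)$ is observed with standard Gaussian noise in each coordinate. The Kullback–Leibler divergence between two networks is then $O(1)$ per sample. By Fano's inequality and Theorem 6.1, estimating $N$ to a small constant accuracy requires $\Omega(nL\log L)$ samples in the worst case, although the network has only $3nL$ parameters.

## 8 Concluding Remarks

These results show how far norm-based arguments can go for compact networks. Even when the spectral norms multiply to 1, no distribution-free bound on the generalization gap of DCNNs can improve on $\sqrt{nL/m}$. In the other direction, the gap grows only like $\sqrt{\log K}$.

The sum of the logarithms of the norms is also more than a substitute for the Lipschitz constant. Among ReLU networks that are all 1-Lipschitz, it determines the order of the capacity. Without it, the capacity reaches the order $nL^2\log n$ of the unconstrained VC bound.

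Some questions remain open. For the ramp loss and $K=L^{o(1)}$, Corollary 7.1 leaves a factor of at most $\sqrt{\log L}$, because Section 6 uses the whole output vector. Our lower bounds use complex weights, and Theorem 1.2 uses unrestricted biases. We have not treated real or bias-free networks. Finally, the constants in Section 6 are very large, so that result is asymptotic.
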